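# Reaching an Equilibrium Whenever One Exists: Totally Asynchronous Bidding in Multi-relay Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

The SNR auction and the power auction of Huang, Han, Chiang and Poor are studied under arbitrary update times and unbounded delays. The known convergence theorem requires a unique Nash equilibrium. A local tie-breaking rule is given under which best response bids converge, in both auctions, if and only if an equilibrium exists. Deciding existence is shown to be NP-hard. However, if relays may raise their reserve bids, a deterministic rule keeps the allocation near an equilibrium in all but polynomially many rounds, provided that the fractional load plus the largest admitted demand is below one by a margin. This threshold is sharp. Finally, in the power auction with direct-link SNRs of at least $5/27$, relays that also raise slightly user-dependent prices always reach an equilibrium, with an explicit bound on the efficiency loss.

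## 1. Introduction

In a cooperative network, many source-destination pairs compete for the power of a few relays. Huang, Han, Chiang and Poor [1] allocate this power by two share auctions. Their Theorem 5 states that if the SNR auction has a unique nonzero Nash equilibrium (NE), then best responses converge to it. The bids are projected onto a suitable box, and the gaps between a user's updates are bounded.

The update in [1] fixes each user's choice of relay in advance, which is a real restriction. Suppose that priorities are equal and that every relay can deliver the SNR a user wants. The user's best payoff at a relay then depends only on its price, so such users spread over several relays only if the prices tie. In that case there may be many equilibria, and the users must discover an assignment that overloads no relay. A fixed choice can fail even when the NE is unique (Section 4).

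In this paper we prove three convergence results, all under total asynchrony.

1. **Any equilibrium suffices (Theorem 1).** With a suitable tie-breaking rule, exact best responses converge whenever an NE exists. This holds in both auctions, with the auction rules unchanged and no bounds on the bids.
2. **A polynomial bound (Theorem 2).** Suppose that single-relay demands of size at most $\mu$ can be split fractionally with load at most $\lambda$, where $\lambda+\mu\le1-3\delta$. With numbered users and rising reserve bids, the allocation is far from an NE in only polynomially many rounds. When $\lambda+\mu>1$ an NE need not exist, and deciding existence is NP-hard in general (Theorem 4).
3. **No existence assumption (Theorem 3).** In the power auction with direct-link SNRs of at least $5/27$, rising reserve bids and prices always lead to an NE. Prices at a relay differ between users by a factor of at most $1+\delta$. The efficiency loss is an $O(\delta)$ fraction plus about one user's maximal rate increase per relay.

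The journal version [2] of [1] proves asynchronous convergence to the unique NE in both auctions for one relay, and gives existence conditions for several relays. Liu, Tao and Huang [3] prove synchronous convergence of a different relay auction with concave rates. Recent work on learning in proportional auctions [4] also concerns a unique NE. Once relay choices are fixed, the update in [1] is a positive linear iteration, whose totally asynchronous convergence and rate are classical [5–8]. We claim no novelty for that case (Lemma 3). The difficulty here is that choices change while outdated bids remain in the system. Indeed, in finite games, multiple equilibria rule out guaranteed asynchronous convergence for a broad class of bounded-recall dynamics [9].

Several ingredients are borrowed: searching until an equilibrium is found [10], ascending auctions for substitutes [11, 12], two adjacent price levels per good [13], and exponential weights for load balancing [14]. The quantity $\lambda+\mu$ is the rounding guarantee of Lenstra, Shmoys and Tardos [15], and distributed algorithms for their scheduling problem are studied in [16]. We do not improve those scheduling results. Our contribution is to attain the guarantee through outdated best response bids, without acknowledgements or synchronization.

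## 2. System Model and Network Objectives

We use the amplify-and-forward model of [1], with users $i=1,\dots,I$ and relays $k=1,\dots,K$. Let $\Gamma_i$ be the SNR of user $i$'s direct link. Let $a_{ik}>0$ be its source-relay SNR, and $h_{ik}>0$ its relay-destination SNR at full relay power. A share $x\in[0,1]$ of relay $k$'s power adds the SNR
$$s_{ik}(x)=\frac{a_{ik}h_{ik}x}{h_{ik}x+a_{ik}+1}.$$
We measure rates in units of $W/\ln2$, where $W$ is the bandwidth. A share vector $x\in[0,1]^K$ then gives the rate increase
$$V_i(x)=\max\left\{\frac{\ln\big(1+\Gamma_i+\sum_k s_{ik}(x_k)\big)}{1+|\{k:x_k>0\}|}-\ln(1+\Gamma_i),\;0\right\}.$$

The *load* of relay $k$ under an allocation $(x_{ik})$ is $\ell_k=\sum_i x_{ik}$. Our first objective is to reach an NE. Our second is efficiency, measured against the supremum $\mathrm{OPT}$ of $\sum_iV_i(x_i)$ over allocations with all loads at most one. We write $e_k$ for the $k$th unit vector.

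## 3. Auction Mechanisms

The auctions of [1] have the following rules.

- *Announcements.* Relay $k$ posts a reserve bid $\beta_k>0$ and a price $\pi_k>0$.
- *Bids and allocation.* User $i$ bids $b_{ik}\ge0$ and receives the share $x_{ik}=b_{ik}/S_k$, where $S_k=\beta_k+\sum_jb_{jk}$.
- *Payments.* In the SNR auction, user $i$ pays $\sum_k\pi_kq_{ik}s_{ik}(x_{ik})$, with priorities $q_{ik}>0$. In the power auction it pays $\sum_k\pi_kx_{ik}$, where the relay's total power is absorbed into $\pi_k$.

The payoff $u_i(x_i)$ is $V_i(x_i)$ minus the payment.

### 3.1. Equilibria of the Two Auctions

Let $D_i$ be the set of maximizers of $u_i$ on $[0,1)^K$. It may be empty or infinite. A *selection* is a choice of $x_i\in D_i$ for every user. It is *feasible* if every load is less than one. Put $f(x)=x/(1-x)$ and $z_{ik}=S_k-b_{ik}$.

**Lemma 1.** *The best responses of user $i$ are the bids $b_{ik}=f(x_k)z_{ik}$ with $x\in D_i$. The NEs correspond one-to-one to the feasible selections, through $b_{ik}=\beta_kx_{ik}/(1-\ell_k)$.*

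*Proof.* The map $b\mapsto b/(b+z_{ik})$ is a bijection from $[0,\infty)$ to $[0,1)$, with inverse $x\mapsto f(x)z_{ik}$. This proves the first claim, so a profile is an NE exactly when its shares form a selection. Since $1-\ell_k=\beta_k/S_k$, this selection is feasible and determines the bids. Conversely, the stated bids produce any given feasible selection. ∎

Thus an NE exists, or is unique, exactly when a feasible selection exists, or is unique. As observed in [1], reserve bids do not affect equilibrium allocations.

If $xe_k\in D_i$ with $x>0$, then $V_i(xe_k)>0$, because $u_i(0)=0$. Hence $x$ maximizes
$$\tfrac12\ln(1+\Gamma_i+s_{ik}(x))-\ln(1+\Gamma_i)-\text{payment}.\tag{1}$$
This function is strictly concave in $s_{ik}$ in the SNR auction, and in $x$ in the power auction. So there is at most one such $x$ for each $k$.

The next lemma shows that, unless the direct link is below about $-7.3$ dB, a user never combines relays.

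**Lemma 2.** *Let $\Gamma_i\ge5/27$. In either auction, any $x\in[0,1]^K$ with at least two positive entries is strictly improved by keeping only one of them.*

*Proof.* Let $g=1+\Gamma_i$, $s=\max_ks_{ik}(x_k)$ and $y=g+s$. The function $\psi(m)=y^{(m+1)/2}-g-ms$ is convex, and $\psi(1)=0$. The maximum of $2y-y^{3/2}$ is $32/27\le g$, so $\psi(2)=g-(2y-y^{3/2})\ge0$. Therefore $\psi(m)\ge0$ for all $m\ge2$, that is,
$$\frac{\ln(g+ms)}{m+1}\le\frac12\ln(g+s).$$
Keeping only a relay that attains $s$ thus does not lower $V_i$, and it strictly lowers the payment. ∎

### 3.2. Asynchronous Best Response Updates

User $i$ updates in an infinite set $\mathcal T_i$ of slots $t\ge1$, and otherwise keeps its bids. When it updates, it reads the value that $z_{ik}$ had in some slot $\tau_{ik}(t)\in\{0,\dots,t-1\}$. We assume only that $\tau_{ik}(t)\to\infty$. Such a schedule is *totally asynchronous* [6]. To *bid for the target* $x$ means to set $b_{ik}=f(x_k)z_{ik}$ for all $k$, using these readings.

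Time is measured in rounds. Let $t_0=0$. Let $t_{r+1}$ be the first slot after $t_r$ from which on every standing bid has been computed from readings of slots $\ge t_r$. Round $r$ is the interval $[t_r,t_{r+1})$, and it is finite. In [1] there are no delays and each user updates at least once every $B$ slots, so a round has at most $B$ slots.

The following two lemmas concern a single relay, and we omit the index $k$.

**Lemma 3 (fixed targets).** *Let $T\le\infty$. Suppose that on $[t_r,T]$ the reserve bid is $\beta$ and $S(t)\le Z$. Suppose also that user $i$'s standing bids on $[t_{r+1},T]$ all have target $y_i\in[0,1)$. Put $\ell=\sum_iy_i$. Then for $m\ge1$ and $t\in[t_{r+m},T]$:*

*(a) $S(t)\ge\beta(1+\ell+\dots+\ell^m)$.*

*(b) If $\ell<1$ and $b_i^*=\beta y_i/(1-\ell)$, then*
$$|b_i(t)-b_i^*|\le\frac{y_iZ\ell^{m-1}}{1-\ell},\qquad\sum_i|x_i(t)-y_i|\le\frac{2Z\ell^{m-1}}{\beta(1-\ell)}.$$

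*Proof.* (a) Let $G_m=\sum_{0\le j<m}\ell^j$. We show by induction that $b_i\ge y_i\beta G_m$ on $[t_{r+m},T]$. The case $m=0$ is trivial. A bid standing at or after $t_{r+m+1}$ uses a reading
$$z_i\ge\beta\big(1+(\ell-y_i)G_m\big)=\beta(G_{m+1}-y_iG_m)\ge\beta(1-y_i)G_{m+1},$$
which gives the induction step. Summing over $i$ proves (a).

(b) For $m=1$, both $b_i(t)$ and $b_i^*$ lie in $[0,y_iZ/(1-\ell)]$. The vector $b^*$ is a fixed point of the update, and $f(y_i)(\ell-y_i)\le y_i\ell$. The first bound follows by induction. For the second, let $S^*=\beta/(1-\ell)$. Write $b_i-y_iS=(b_i-b_i^*)-y_i(S-S^*)$, sum the absolute values, and divide by $S\ge\beta$. ∎

The second lemma controls outdated bids. Their targets may be incompatible with one another, as long as the bids themselves are small.

**Lemma 4 (barrier).** *Let $y_i\ge0$ and $\sum_iy_i\le1-\delta$, where $\delta>0$. Suppose that the reserve bid is at most $\beta$ before slot $T$. Suppose also that every bid of each user $i$ in slots $0,\dots,T$ is at most $A/I$ or was computed for a target of at most $y_i$. Then*
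$$\beta+\sum_ib_i(t)\le(\beta+A)/\delta\qquad\text{for all }t\le T.$$

*Proof.* Put $P=(\beta+A)/(1-\sum_iy_i)$ and $c_i=y_iP+A/I$, so that $\beta+\sum_ic_i=P$. We show that $b_i(t)\le c_i$ by induction on $t$. This is clear for bids of at most $A/I$. Any other bid uses an earlier reading, which satisfies $z_i\le P-c_i\le(1-y_i)P$. That bid is therefore at most $f(y_i)z_i\le y_iP$. ∎

We now let the size of the bids serve as a common clock. Each user prepares a list $X_i^0,X_i^1,\ldots$ of points of $D_i$. Call the lists *exhaustive* if:

- **(E1)** for some $C$, we have $1/(1-X_{ik}^n)\le C(n+1)$ for all $i,k,n$;
- **(E2)** for any nonempty relatively open sets $O_i\subseteq D_i$, there are infinitely many $n$ with $X_i^n\in O_i$ for all $i$.

When all $D_i$ are nonempty, users can build such lists without communicating, in either of two ways.

*Random lists.* Each user draws its entries independently from a distribution with full support on $D_i$ and finite mean of $1/(1-\|X\|_\infty)$. If $D_i$ is finite, the uniform distribution works. In general, put rapidly decreasing weights on a countable dense subset. Almost surely, (E1) holds by the strong law, and (E2) holds by the second Borel–Cantelli lemma applied to a countable base.

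*Deterministic lists.* User $i$ takes a dense sequence $Y_i^0,Y_i^1,\ldots$ in $D_i$, padded with copies of $Y_i^0$ so that $1/(1-\|Y_i^j\|_\infty)=O(j+1)$. It sets $X_i^n=Y_i^j$, where $j$ is the exponent of the $i$th prime in $n+1$. Then $j\le n$, and every $I$-tuple of exponents occurs infinitely often.

> **Algorithm 1. Best responses with tie-breaking.** Let $H_n=2^{n^2}$. User $i$ starts with arbitrary bids and a counter $n_i=0$. In each slot of $\mathcal T_i$ it does the following.
>
> 1. Read $z_{ik}$ for all $k$.
> 2. While $\max_kz_{ik}>H_{n_i}$, increase $n_i$ by one.
> 3. Bid for the target $X_i^{n_i}$.

Every update is an exact best response to the readings, and the feedback is the same as in [1].

**Theorem 1.** *Consider either auction at any positive prices, with all $D_i$ nonempty and exhaustive lists. Take any initial bids and any totally asynchronous schedule. If an NE exists, Algorithm 1 converges to an NE, and each user changes its target finitely often. Otherwise the bids are unbounded.*

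*Proof.* We first show that bounded counters imply convergence to an NE. If the counters are bounded, so are the readings and the bids. The counters are eventually constant, possibly at different values, so the targets eventually form a fixed selection. By Lemma 3(a), a load of at least one would make the bids unbounded. The selection is thus feasible. By Lemmas 3(b) and 1, the bids converge to its NE.

Bounded bids imply bounded counters, so this also proves the last assertion.

Now suppose that an NE exists. Choose $\delta>0$ such that its loads are at most $1-2\delta$. By (E2), there are infinitely many $n$ with
$$\sum_iX_{ik}^n\le1-\delta\quad\text{for all }k.$$
Let $A_n=I\max\{CnH_{n-1},\max_{i,k}b_{ik}(0)\}$. Since $H_n/H_{n-1}=2^{2n-1}$, we can fix such an $n\ge1$ with $(\beta_k+A_n)/\delta\le H_n$ for all $k$.

Suppose that some counter first exceeds $n$ in slot $t$, and consider the bids before that slot. Initial bids are at most $A_n/I$. By (E1), so are bids made with a counter below $n$. All other bids have the target $X_i^n$. Lemma 4 gives $S_k(t')\le H_n$ for all $k$ and all $t'<t$. No reading in slot $t$ can then exceed $H_n$, a contradiction. Hence the counters are bounded. ∎

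With random lists, one event of probability one covers all initial bids and all schedules, including schedules chosen with knowledge of the lists. If every $D_i$ is a singleton, Algorithm 1 is the update of [1] without projection. If $b^*$ is then the NE, the box $[0,2b^*]$ is invariant, so projecting onto it has no effect and the conclusion of [1, Theorem 5] follows.

### 3.3. Rising Reserve Bids

Theorem 1 gives no rate. To obtain one, we let an overloaded relay raise its reserve bid. This leaves the equilibrium allocations unchanged, and large bids cost nothing because payments depend only on shares. From now on, $I$ and a parameter $\delta\in(0,1/4]$ are public, and each user knows its index.

Relay $k$ keeps an integer *level* $n_k$. For a level vector $n$, define
$$\rho_{ik}(n)=(1+\delta)^{\lfloor(n_k+i-1)/I\rfloor},\qquad p_k(n)=(1+\delta)^{\lfloor n_k/I\rfloor}.$$
Then $p_k\le\rho_{ik}\le(1+\delta)p_k$. Raising $n_k$ by one changes $\rho_{ik}$ for exactly one user, which prevents users from abandoning a relay all together.

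A *demand rule* assigns a vector $d_i(n)\in[0,1]^K$ to each $n$. We require that it depend on $n$ only through $(\rho_{ik}(n))_k$, and that it have the substitutes property
$$m\le n,\ \ m_k=n_k\quad\Longrightarrow\quad d_{ik}(m)\le d_{ik}(n).\tag{2}$$
Write $\ell_k(n)=\sum_id_{ik}(n)$.

> **Algorithm 2. Bidding with rising reserves.** Let $\Lambda=8I/\delta^2$. Relay $k$ starts with $n_k=0$ and a positive reserve bid $\beta_k\ge I\max_ib_{ik}(0)$. In each slot $t$:
>
> 1. Each updating user $i$ reads, for every $k$, the pair $(z_{ik},n_k)$ of slot $\tau_{ik}(t)$. Let $\hat n$ be the vector of levels it reads.
> 2. It bids for the target with entries $\min\{d_{ik}(\hat n),1-\delta/4\}$.
> 3. Each relay with $\beta_k+\sum_ib_{ik}>2\beta_k/\delta$ increases $n_k$ by one and multiplies $\beta_k$ by $\Lambda$.

Values in slot $t$ are those after Step 3. For $\varepsilon\in(0,1)$, call two allocations $x,y$ *$\varepsilon$-close* if $\sum_i|x_{ik}-y_{ik}|\le\varepsilon$ for every $k$. Let
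$$R=1+\left\lceil\frac4\delta\ln\frac{16}{\delta^2\varepsilon}\right\rceil.$$
The key fact is that outdated bids never cause a false alarm.

**Lemma 5.** *For any demand rules and any totally asynchronous schedule, the following hold.*

*(a) If relay $k$ raises its level in slot $t$, then $\ell_k(n(t-1))>1-\delta$.*

*(b) If $n_k(t)>0$, then $\ell_k(n(t))>1-\delta-d_{jk}(m)$ for some user $j$ and some level vector $m$ with $m_k=n_k(t)-1$.*

*(c) Suppose that there are at most $N$ raises in total, and let $n^\infty$ be the final level vector. Then the bids converge, and the shares converge to $d(n^\infty)$, whose loads are below $1-\delta/4$. Throughout all but $(N+1)(R+1)$ rounds, $d(n(t))$ has loads below $1-\delta/4$ and is $\varepsilon$-close to the current allocation.*

*Proof.* We first show by induction that
$$S_k(t)\le2\beta_k(t)/\delta.\tag{3}$$
This holds at $t=0$. If it holds in slot $\tau$, a bid computed from that slot is at most
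$$(4/\delta)(2/\delta)\beta_k(\tau)=\Lambda\beta_k(\tau)/I.\tag{4}$$
The bids at relay $k$ in slot $t$ therefore sum to at most $\Lambda\beta_k(t-1)$. After a raise we have $S_k(t)\le2\beta_k(t)$. Without a raise, (3) holds by Step 3.

(a) Put $m=n(t-1)$ and $\beta=\beta_k(t-1)$, and suppose that $\ell_k(m)\le1-\delta$. Initial bids at relay $k$ are at most $\beta/I$. Every other bid up to slot $t$ was computed from some $\hat n\le m$. If $\hat n_k<m_k$, the bid is at most $\beta/I$ by (4). If $\hat n_k=m_k$, its target is at most $d_{ik}(m)$ by (2). Lemma 4 with $A=\beta$ gives $\beta+\sum_ib_{ik}(t)\le2\beta/\delta$, so there is no raise.

(b) Let $m$ be the level vector just before relay $k$'s latest raise. Let $j$ be the one user whose weight $\rho_{jk}$ differs between $m$ and $m+e_k$. By (2) and (a),
$$\ell_k(n(t))\ge\ell_k(m+e_k)\ge\ell_k(m)-d_{jk}(m)>1-\delta-d_{jk}(m).$$

(c) Suppose that the level vector equals $n$ on $[t_r,T]$, where $T\ge t_{r+R}$. If $\ell_k(n)\ge1-\delta/4$, then the capped targets also sum to at least $1-\delta/4$. Lemma 3(a) gives
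$$S_k(t_{r+R})\ge\frac{4\beta_k}{\delta}\Big(1-(1-\delta/4)^{R+1}\Big)>\frac{2\beta_k}{\delta},$$
contradicting (3). So all loads are below $1-\delta/4$, and no cap is active.

Now apply Lemma 3(b) with $Z=2\beta_k/\delta$. On $[t_{r+R},T]$, the total share error at each relay is at most $16\delta^{-2}(1-\delta/4)^{R-1}\le\varepsilon$. A round can thus be exceptional only if it is among the first $R$, or if a raise occurs in it or in one of the preceding $R$ rounds. This gives the count. Taking $T=\infty$ after the last raise gives convergence. ∎

We first apply Lemma 5 at fixed prices. Fix a public $\mu\in(0,1)$. Users with $0\in D_i$ take $d_i=0$. For every other user, let $\mathcal A_i$ be the set of relays $k$ for which $\xi_{ik}e_k\in D_i$ for some $\xi_{ik}\in(0,\mu]$.

Call the auction *$(\lambda,\mu)$-feasible* if these other users have weights $\omega_{ik}\ge0$, $k\in\mathcal A_i$, such that
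$$\sum_{k\in\mathcal A_i}\omega_{ik}=1\ \text{ for each such }i,\qquad\sum_{i:\,k\in\mathcal A_i}\omega_{ik}\xi_{ik}\le\lambda\ \text{ for each }k.$$
Nobody needs to know the weights. User $i$ uses the rule
$$d_i(n)=\xi_{ik}e_k,\quad\text{where }k\in\mathcal A_i\text{ minimizes }\xi_{ik}\rho_{ik}(n),\tag{5}$$
with ties going to the lowest index. Raising other relays' levels cannot dislodge the chosen relay, so (2) holds.

**Theorem 2.** *Suppose that either auction is $(\lambda,\mu)$-feasible with $\lambda+\mu\le1-3\delta$. Run Algorithm 2 with rule (5) under any totally asynchronous schedule. Every update is an exact best response to the readings, and the bids converge to an NE for the final reserve bids. The allocation is $\varepsilon$-close to an NE allocation throughout all but*
$$O\!\left(\frac{IK}{\delta^2}\,\log\frac K\delta\,\log\frac1{\delta\varepsilon}\right)$$
*rounds, with an absolute implied constant.*

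*Proof.* We have $d_i(n)\in D_i$ and $\mu<1-\delta/4$. So the cap is never active, and the updates are best responses. By Lemmas 1 and 5(c), it remains to bound the levels.

Fix a slot and omit the argument $n(t)$. Each user's minimum in (5) is at most the corresponding $\omega$-average, so
$$\sum_kp_k\ell_k\le\sum_{i,k}\rho_{ik}d_{ik}\le\sum_{i,k}\omega_{ik}\xi_{ik}\rho_{ik}\le(1+\delta)\lambda\sum_kp_k\le(\lambda+\delta)\sum_kp_k.$$
By Lemma 5(b), each relay with $n_k>0$ has $\ell_k>1-\delta-\mu\ge\lambda+2\delta$. Every other relay has $p_k=1$. Writing $Q=\sum_{k:\,n_k>0}p_k$, we obtain
$$(\lambda+2\delta)Q\le(\lambda+\delta)(Q+K),$$
and hence $Q\le K/\delta$. Since $\ln(1+\delta)\ge\delta/2$, every level is at most $I\big(1+2\delta^{-1}\ln(K/\delta)\big)$. The total number of raises is at most $K$ times this bound. ∎

For small individual demands, Theorem 2 covers loads close to full capacity. For demands of any size, Lemma 2 and the choice $\mu=1/2$ give the following.

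**Corollary 1.** *If all $\Gamma_i\ge5/27$ and some NE has all loads at most $1/2-3\delta$, then the conclusions of Theorem 2 hold with $\mu=1/2$.*

### 3.4. Rising Prices

At low prices there may be no NE. In the power auction, we therefore let the level set the price as well. Relay $k$ charges user $i$ the price $\pi_{ik}(n)=\pi_0\rho_{ik}(n)$.

Assume that all $\Gamma_i\ge5/27$. For each relay, user $i$ computes
$$\max_{x\in[0,1]}\big(V_i(xe_k)-\pi_{ik}(n)x\big).\tag{6}$$
The maximum exists because $x\mapsto V_i(xe_k)$ is continuous, including at zero. If all these maxima are zero, then $d_i(n)=0$. Otherwise the user takes the lowest-indexed relay with the largest maximum, and demands the smallest maximizer there.

This rule satisfies (2), since raising other prices only worsens the other options. By Lemma 2, $d_i(n)$ maximizes the user's payoff over all of $[0,1]^K$.

**Theorem 3.** *Consider the power auction with all $\Gamma_i\ge5/27$. Let $\bar V$ be an upper bound on every $V_i$, and let $0<\pi_0\le\bar V$. Under any totally asynchronous schedule, Algorithm 2 with rule (6) converges to an NE for the final reserve bids and the final user-dependent prices. Its allocation $x$ satisfies*
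$$\sum_iV_i(x_i)\ge\frac{1-\delta}{1+\delta}\,\mathrm{OPT}-(1+\delta)K\bar V.$$
*The allocation is $\varepsilon$-close to an NE allocation for the current prices throughout all but*
$$O\!\left(\frac{IK}{\delta^2}\,\log\frac{2I\bar V}{\pi_0}\,\log\frac1{\delta\varepsilon}\right)$$
*rounds.*

*Proof.* Optimal payoffs are nonnegative, so for every level vector $m$,
$$\sum_k\pi_{ik}(m)d_{ik}(m)\le V_i(d_i(m))\le\bar V.\tag{7}$$
Hence $\ell_k(m)\le I\bar V/(\pi_0p_k(m))$. By Lemma 5(a), relay $k$ can raise its level only while $p_k\le2I\bar V/\pi_0$. Every level is therefore at most $I\big(1+2\delta^{-1}\ln(2I\bar V/\pi_0)\big)$.

Lemma 5(c) now gives convergence and the round count. Whenever the loads of $d(n)$ are below one, each $d_i(n)$ lies in $[0,1)^K$, so $d(n)$ is an NE allocation by Lemma 1. The proof of that lemma does not require common prices.

For efficiency, let $\ell_k$ be the final loads, let $c_k=\pi_0p_k(n^\infty)$, and put $F=\sum_iV_i(x_i)$. We claim that
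$$(1-\delta)c_k\le c_k\ell_k+(1+\delta)\bar V.\tag{8}$$
If $n_k^\infty=0$, this follows from $c_k=\pi_0\le\bar V$. Otherwise take $j$ and $m$ from Lemma 5(b). Since $\pi_{jk}(m)\ge c_k/(1+\delta)$, inequality (7) gives $c_kd_{jk}(m)\le(1+\delta)\bar V$. This proves (8).

Let $y$ be any allocation with loads at most one. Optimality of $x_i$ at the final prices gives $V_i(y_i)\le V_i(x_i)+\sum_k\pi_{ik}(y_{ik}-x_{ik})$. Summing, and using $c_k\le\pi_{ik}\le(1+\delta)c_k$, we obtain
$$\mathrm{OPT}\le F-\sum_kc_k\ell_k+(1+\delta)\sum_kc_k.$$
By (7), $\sum_kc_k\ell_k\le F$. Substituting (8) therefore yields
$$\mathrm{OPT}\le\frac{1+\delta}{1-\delta}\big(F+(1+\delta)K\bar V\big).\qquad∎$$

The additive term has the form of the classical duality gap estimate for separable nonconvex problems with $K$ constraints [17]. It is small relative to $\mathrm{OPT}$ when each relay serves many comparable users.

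## 4. Examples and Hardness Results

The examples below all come from one construction, which works for both auctions.

**Lemma 6.** *Given numbers $\xi_i\in(0,1)$ and nonempty relay sets $\mathcal A_i$, there is a network with all $\Gamma_i=1$ in which $D_i=\{\xi_ie_k:k\in\mathcal A_i\}$. This holds both in the SNR auction with $\pi_k=1/32$ and $q_{ik}=1$, and in the power auction with $\pi_k=7/16$.*

*Proof.* By Lemma 2, only single relays matter. For $k\notin\mathcal A_i$, take $a_{ik}=h_{ik}=1$. Then $s_{ik}<1$, and the relay gives no rate increase.

For $k\in\mathcal A_i$, take
$$a_{ik}=\frac{14}{1-\xi_i},\qquad h_{ik}=\frac{14(a_{ik}+1)}{a_{ik}\xi_i^2}.$$
Substitution gives $s_{ik}(\xi_i)=14$. The identity $xs'(x)=s(x)(1-s(x)/a)$ then gives $s_{ik}'(\xi_i)=14$. At this point, the derivative of $\frac12\ln(2+s)$ is $1/32$ with respect to $s$, and $7/16$ with respect to $x$. Thus $\xi_i$ uniquely maximizes (1) in both auctions.

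The resulting payoffs are $\ln2-7/16$ and $\ln2-7\xi_i/16$, respectively. Both are positive and independent of $k\in\mathcal A_i$. ∎

For example, take two users with $\xi_1=\xi_2=2/3$ and $\mathcal A_1=\{1,2\}$, and let $\mathcal A_2$ be either $\{1\}$ or $\{2\}$. Each of the two networks has a unique NE, and user 1 has the same local data in both. Any fixed relay choice by user 1 gives load $4/3$ in one of them. There the unprojected bids diverge, by Lemma 3(a). Algorithm 1 converges in both networks.

**Theorem 4.** *The following hold in both auctions, even with equal prices and all $\Gamma_i=1$.*

*(a) For all $\lambda,\mu\in(0,1)$ with $\lambda+\mu>1$, some $(\lambda,\mu)$-feasible instance has no NE.*

*(b) It is NP-hard to distinguish instances with no NE from instances that have an NE with all loads at most $2/3$.*

*Proof.* (a) Use Lemma 6 to give each relay $J$ users who can use only that relay, each with demand $(1-\mu)/J\le\mu$. Add one user with demand $\mu$ who can use every relay. Splitting that user evenly gives load $1-\mu+\mu/K$, which is at most $\lambda$ for large $K$. Every selection, however, gives some relay load one. By Lemma 1 there is no NE.

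(b) Consider jobs of length 1 or 2, each with a nonempty set of admissible machines. Deciding whether they can be scheduled with makespan at most 2 is NP-hard; this is the construction behind the $3/2$ lower bound in [15]. Apply Lemma 6 with $\xi_i$ equal to one third of the length of job $i$. The channel parameters are rationals of constant size. A schedule of makespan at most 2 gives an NE with loads at most $2/3$. If there is no such schedule, every selection has a load of at least one. ∎

Part (a) shows that the threshold in Theorem 2 is sharp. Part (b) shows that, unless P = NP, no polynomial-time procedure finds a feasible selection whenever one exists. It also shows that the constant $1/2$ in Corollary 1 cannot be raised above $2/3$ by such a procedure.

## 5. Conclusions

Existence of an NE, without uniqueness, is enough for totally asynchronous best response bidding to converge in both multi-relay auctions, provided that ties are broken as in Algorithm 1. With rising reserve bids and $\lambda+\mu\le1-3\delta$, only polynomially many rounds are spent away from equilibrium. In the power auction with direct-link SNRs of at least $5/27$, rising user-dependent prices remove the existence assumption as well.

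Theorems 2 and 3 bound the number of exceptional rounds, not the time of the last one. Whether a similar bound is possible with fixed reserve bids remains open.
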